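\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\rfin}{\rho_{\mathrm{fin}}}
\newcommand{\rex}{\rho_{\mathrm{ex}}}
\newcommand{\brho}{\boldsymbol{\rho}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{The Epigraph Homotopy Collapses at Large Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized epigraph lifting replaces a network regularizer $R$ by lower bounds $G_\rho$, and reaches $R$ by increasing the penalty $\rho$. We ask \emph{how long this homotopy is}. It begins at a threshold $\rfin$, below which $G_\rho\equiv-\infty$, and ends at a threshold $\rex$, from which $G_\rho\equiv R$. For Gaussian ReLU-type networks of fixed depth $L\ge2$, width $n$ and input dimension $d\le\sqrt n$, we prove that $\rfin\sim\sqrt{2\log n}$ and
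\[
\rex^2-\rfin^2\asymp d\log\Bigl(2+\frac{\log n}{d}\Bigr).
\]
The homotopy therefore \emph{collapses}, in the sense that $\rex/\rfin\to1$, if and only if $d=o(\log n)$. Layerwise penalties do not prevent the collapse, and at any fixed input it occurs in every dimension. The previously known exactness bound has order $n^{(L-1)/2}\sqrt{\log n}$ on these networks, so a schedule made of fixed fractions of that bound never relaxes the regularizer.
\end{abstract}

\section{Introduction}\label{sec:intro}

Variational reconstruction with a neural prior leads to the problem
\begin{equation}
\min_x\;\{D(x)+\lambda R(x)\},\tag{P}\label{eq:P}
\end{equation}
where $D$ is convex, $\lambda>0$, and $R$ is a network with fixed weights. Lage, Wong and Ehrhardt~\cite{lage} approach it by \emph{penalized epigraph lifting}: each hidden neuron may exceed its forward-pass value, at a price $\rho$ per unit. Minimizing over the excesses gives a lower bound $G_\rho\le R$, which equals $R$ once $\rho$ reaches an explicit value $\bar\rho$. Their algorithm H-DC follows the problems $\min\{D+\lambda G_\rho\}$ along an increasing schedule of penalties, and applies the difference-of-convex algorithm (DCA) at each level.

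\paragraph{Degeneracy versus exactness.}
A level of the schedule can fail to be a useful relaxation in two ways. If $\rho$ is too small, then $G_\rho\equiv-\infty$. If $\rho$ is too large, then $G_\rho\equiv R$ and every local minimum of~\eqref{eq:P} survives. The remaining penalties form an interval $[\rfin,\rex)$, which we call the \emph{window}. With one hidden layer and a linear output the window is empty, because the lifted objective is linear in the excesses. For deeper networks, $\bar\rho$ gains one matrix norm per layer, which suggests a wide window. We determine its size for wide random networks and find that this impression is wrong.

\subsection{Related Work}

\paragraph{Lifting and exact penalties.}
Epigraph lifting is exact without a penalty for input-convex networks~\cite{ehrhardt}. The closest work to ours is~\cite{lage}, which defines $G_\rho$, proves the sufficient threshold $\bar\rho$, and observes that the unpenalized lifting may be unbounded. Exact penalties for lifted networks also appear in training~\cite{cui,liuchen}. Liu and Dvorkin~\cite{liudvorkin} optimize over a trained ReLU network using DCA and a bilinear penalty, whose size they select from the multipliers at one stationary point. To our knowledge, neither endpoint of the window has been determined for wide deep networks.

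\paragraph{Lipschitz constants of random networks.}
The bound $\bar\rho$ is an estimate of an $\ell_1$-Lipschitz constant. For wide random ReLU networks without biases, Dirksen et al.~\cite{dirksen}, following~\cite{geuchen}, show that the $\ell_1$-Lipschitz constant with respect to the \emph{input} has order $\sqrt{d\log(eL)}$. De Palma et al.~\cite{depalma} give $\ell_1$ robustness guarantees at a fixed input in the infinite-width limit. In our setting the perturbed variables are the $nL$ hidden activations, and their Lipschitz constant has order $\sqrt n$ (Remark~\ref{rem:lip}). The thresholds are much smaller, so they cannot be obtained from a Lipschitz estimate.

\paragraph{Techniques.}
Counting linear pieces to obtain uniform near-isometry of Gaussian ReLU layers comes from compressed sensing with generative priors~\cite{bora,hand,cocola}. We also use the arc-cosine kernel~\cite{cho}, the sorting of coordinates into blocks~\cite{candes}, sign-change estimates of the kind used for hyperplane tessellations~\cite{plan}, and Vitale's form of the Sudakov--Fernique inequality~\cite{vitale}. The lower bound on $\rex$ is a comparison with a two-level random energy model~\cite{derrida}.

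\paragraph{Contributions.}
\begin{itemize}
\item We determine $\rfin^2$ up to a bounded random term, and $\rex^2-\rfin^2$ up to a constant factor, for all $1\le d\le\sqrt n$ (Theorem~\ref{thm:main}). For $d=o(\log n)$ this lowers the exactness bound from order $n^{(L-1)/2}\sqrt{\log n}$ to the optimal value $(1+o(1))\sqrt{2\log n}$.
\item We show that every layer separately needs the penalty $(1-o(1))\sqrt{2\log n}$, and that $\sqrt{2\log n}$ is the threshold for exactness at a fixed input in any dimension (Theorem~\ref{thm:layers}).
\item We draw the consequences for H-DC schedules, and show that the collapse persists under Bayesian training on a fixed data set (Corollaries~\ref{cor:schedule} and~\ref{cor:trained}).
\end{itemize}

\section{Epigraph Lifting of Wide Networks}

\subsection{Random network model}

Fix a depth $L\ge2$ and consider networks of width $n$ on $\RR^d$,
\begin{equation}\label{eq:network}
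z_0=0,\qquad z_\ell=\sigma(\phi_\ell),\quad \phi_\ell=W_\ell z_{\ell-1}+U_\ell x+b_\ell\quad(\ell=1,\dots,L),\qquad R(x)=V^\top z_L .
\end{equation}
The activation is $\sigma(t)=\max(\alpha_-t,\alpha_+t)$, with $\alpha_-<\alpha_+$ and $\alpha_-^2+\alpha_+^2=2$. Up to this normalization, the class contains ReLU, leaky ReLU and the absolute value. All parameters are independent centered Gaussians with the following variances:
\[
W_\ell,\ U_1:\ 1/n,\qquad U_\ell\ (\ell\ge2):\ \mu^2/n,\qquad b_\ell:\ \beta^2/n,\qquad V:\ 1 .
\]
Here $\mu\ge0$ and $\beta>0$ are fixed, and $\mu=0$ means no skip connections. For ReLU and $\mu=0$ this is He initialization, up to a rescaling of $x$ and $V$. Rescaling $x$ leaves both thresholds unchanged, and rescaling $V$ multiplies both by the same factor.

The penalized lifting of~\cite{lage} is
\begin{equation}\label{eq:G}
G_{\brho}(x)=\inf\Bigl\{V^\top z_L+\sum_{\ell=1}^L\rho_\ell\,\mathbf 1^\top\bigl(z_\ell-\sigma(\phi_\ell)\bigr)\;:\;z_\ell\ge\sigma(\phi_\ell)\text{ for all }\ell\Bigr\}.
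\end{equation}
We write $G_\rho$ when all $\rho_\ell$ equal $\rho\ge0$. We allow $\rho_\ell=\infty$, meaning that layer $\ell$ is not lifted. Written for the architecture~\eqref{eq:network}, the sufficient threshold of~\cite{lage} is
\begin{equation}\label{eq:rhobar}
\bar\rho=\max_{\ell}\;\|V\|_\infty\,L_\sigma^{L-\ell}\prod_{j=\ell+1}^L\|W_j\|_{1\to1},
\end{equation}
where $L_\sigma\in[1,\sqrt2]$ is the Lipschitz constant of $\sigma$. With probability tending to one, $\|V\|_\infty\asymp\sqrt{\log n}$ and $\|W_j\|_{1\to1}\asymp\sqrt n$, so that $\bar\rho\asymp n^{(L-1)/2}\sqrt{\log n}$.

Throughout, $c,C>0$ depend only on $L,\sigma,\mu$, and $n$ is sufficiently large in terms of these. The norm $\|\cdot\|$ is Euclidean, and $O_{\PP}(1)$ denotes a term that is bounded in probability.

\subsection{Slack formulation}

Let $N=nL$. We describe a lifted point by its \emph{slack} $s=(s_1,\dots,s_L)\in\RR^N$, and treat the bias as an extra input coordinate. Put $\Lambda_1=I_{d+1}$ and $\Lambda_\ell=\operatorname{diag}(\mu I_d,1)$ for $\ell\ge2$. Let $\Gamma_\ell\in\RR^{n\times(n+d+1)}$ have independent $\mathcal N(0,1/n)$ entries, with $W_\ell$ as its first $n$ columns. For $y\in\RR^{d+1}$ define
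\begin{equation}\label{eq:slack}
\xi_\ell(y,s)=\bigl(z_{\ell-1}(y,s),\Lambda_\ell y\bigr),\qquad z_\ell(y,s)=\sigma\bigl(\Gamma_\ell\,\xi_\ell(y,s)\bigr)+s_\ell ,
\end{equation}
starting from $z_0=0$. The network~\eqref{eq:network} is the case $y=(x,\beta)$, $s=0$. Set
\[
F(y,s)=z_L(y,s)-z_L(y,0),\qquad \Delta=\{s\ge0:\|s\|_1\le1\},\qquad
H(Y)=\sup_{y\in Y,\,s\in\Delta}-V^\top F(y,s).
\]

\begin{proposition}\label{prop:window}
For any values of the weights, let $\rfin=H(\{0\})$ and $\rex=H(\RR^d\times(0,\infty))$.
\begin{enumerate}
\item \textbf{Start of the homotopy.} If $\rho<\rfin$, then $G_\rho\equiv-\infty$. Otherwise $G_\rho$ is finite everywhere.
\item \textbf{End of the homotopy.} $G_\rho\equiv R$ if and only if $\rho\ge\rex$.
\item \textbf{Ordering.} $\max_i(-V_i)\le\rfin\le\rex$.
\end{enumerate}
\end{proposition}

\subsection{Sharp thresholds}

Write
\[
\tau=\sqrt{2\log n},\qquad \omega=d\log\Bigl(2+\frac{\log n}{d}\Bigr).
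\]
The quantity $\omega$ increases with $d$, so $\omega\ge\log\log n$.

\begin{theorem}\label{thm:main}
Let $1\le d\le\sqrt n$.
\begin{enumerate}
\item \textbf{Boundedness threshold.} $\rfin^2=2\log n-\log\log n+O_{\PP}(1)$.
\item \textbf{Exactness threshold.} For every $t\ge0$,
\[
\PP\bigl(\rex^2>2\log n+C(\omega+t)\bigr)\le e^{-t}+e^{-\sqrt n}.
\]
\item \textbf{Length of the homotopy.} With probability tending to one,
\[
c\,\omega\le\rex^2-\rfin^2\le C\,\omega .
\]
In particular, $\rex/\rfin\to1$ in probability if and only if $d=o(\log n)$.
\end{enumerate}
\end{theorem}

For fixed $d$, the relative length $\rex/\rfin-1$ has exact order $\log\log n/\log n$. Whenever $d=o(\log n)$, we have $\rex/\|V\|_\infty\to1$ in probability. All the factors after $\|V\|_\infty$ in~\eqref{eq:rhobar} can then be replaced by $1+o(1)$, and the identity $G_\rho=R$ still holds on the whole of $\RR^d$. For $d\ge\log n$ we obtain $\rex\asymp\sqrt d$.

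The lower bound in Property~1 comes from the last layer alone, so one might hope to lengthen the path by penalizing the inner layers more lightly. One might also hope to benefit from the longer window in high dimension. The next theorem limits both possibilities.

\begin{theorem}\label{thm:layers}
Let $d\ge1$ be arbitrary.
\begin{enumerate}
\item \textbf{Every layer needs the full penalty.} With probability at least $1-1/n$, we have $G_{\brho}\equiv-\infty$ for every $\brho\in[0,\infty]^L$ such that
\[
\min_\ell\rho_\ell^2\le2\log n-C\log\log n .
\]
\item \textbf{Exactness at a fixed input.} For fixed $\kappa>1$, uniformly in $d$ and $x\in\RR^d$,
\[
\PP\bigl(G_{\kappa\tau}(x)\ne R(x)\bigr)=n^{1-\kappa^2+o(1)} .
\]
\end{enumerate}
\end{theorem}

By monotonicity, $G_{\brho}\equiv R$ as soon as $\min_\ell\rho_\ell\ge\rex$. For $d=o(\log n)$, the whole $L$-parameter family therefore passes from $-\infty$ to $R$ at $\min_\ell\rho_\ell\sim\tau$. This includes the variant of~\cite{lage} in which the last layer is not lifted. Property~2 can be integrated against any distribution of signals that is independent of the weights: the set on which $G_{\kappa\tau}\ne R$ has expected mass $n^{1-\kappa^2+o(1)}$.

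The upper bounds rest on the following mechanism. A sparse slack spreads out as it passes through a Gaussian layer, so it is nearly orthogonal to the sparse slack added next. As a result, $s\mapsto F(y,s)$ is nearly nonexpansive on sparse vectors, simultaneously for all $y$. Gaussian comparison then bounds the nonlinear process $-V^\top F(y,s)$ by a \emph{linear} process on the simplex $\Delta$, whose maximum is about $\tau$. Dense slacks turn out to be less efficient, and the inputs contribute an entropy of order $\omega$. The supplementary material contains the full proofs.

\begin{remark}[Lipschitz bounds miss the threshold]\label{rem:lip}
Since $W_L$ is invertible, every sign pattern of layer $L$ occurs for some $z_{L-1}\in\RR^n$. Across these patterns, the derivative of the output in the $j$th coordinate of $z_{L-1}$ varies by $(\alpha_+-\alpha_-)\sum_i|V_i(W_L)_{ij}|\asymp\sqrt n$. Replacing the product in~\eqref{eq:rhobar} by the true Lipschitz constant of the remaining layers would thus still give a threshold of order at least $\sqrt n$.
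\end{remark}

\section{Consequences for the Homotopic-DC Algorithm}

\subsection{Penalty schedules}

A DCA step at a lifted point minimizes a convex majorant of the lifted objective that touches it at that point~\cite{lage}.

\begin{corollary}\label{cor:schedule}
Fix $\theta>0$ and let $d\le\sqrt n$. The following hold with probability tending to one.
\begin{enumerate}
\item \textbf{Geometric schedules.} If $d=o(\log n)$, every schedule whose consecutive levels have ratio at least $1+\theta$ has at most one level in the window, even if it is chosen with knowledge of the weights.
\item \textbf{Fractions of $\bar\rho$.} Every level $\rho\ge\theta\bar\rho$ satisfies $G_\rho\equiv R$. At such a level, the forward pass of every strict local minimizer of~\eqref{eq:P} is the unique solution of its own DCA subproblem.
\end{enumerate}
\end{corollary}

Property~2 applies to the schedule $[0.02,0.1,0.3,1]\cdot\bar\rho$ used for inpainting in~\cite{lage}. On a wide Gaussian network, H-DC with this schedule does not leave any strict local minimizer at which it is started.

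\subsection{Trained networks}

The failure probabilities in Theorems~\ref{thm:main} and~\ref{thm:layers} are small enough to survive a change of measure.

\begin{corollary}\label{cor:trained}
Let $d=o(\log n)$, and let the weights have any law $\QQ$ with $\KL(\QQ\|\PP)=o(\log n)$. Then $\rfin/\tau\to1$ and $\rex/\tau\to1$ in $\QQ$-probability.

The hypothesis on $\QQ$ holds in the following setting. Let $\mathcal L\ge0$ be a training loss with $\EE_{\PP}\mathcal L=o(\log n)$, and let $\pi\propto e^{-\mathcal L}\,\PP$. Then $\QQ$ may be $\pi$, or the law at any time of a Markov chain that starts from $\PP$ and leaves $\pi$ invariant.
\end{corollary}

The squared loss on a fixed data set qualifies, since $\EE R(x)^2$ does not depend on $n$. All layers may be trained. The entropy bound for Markov chains used here is that of Harel et al.~\cite{harel}.

\section{Conclusion}

For wide Gaussian networks, the epigraph homotopy starts at $\rho\sim\sqrt{2\log n}$, and its length in the variable $\rho^2$ has order $d\log(2+\log n/d)$. In fixed dimension it becomes a jump from $-\infty$ to the original regularizer.

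These results are asymptotic, the collapse is slow, and they do not contradict the experiments of~\cite{lage}. The networks used there have $d\le2$, but their widths are at most $128$ and they are either trained with AdamW or have nonnegative output weights. Moreover, DCA is a local method and may make progress at a level whose objective is unbounded below.

Our theorems show that a long homotopy needs structure that width and depth alone do not supply. One such structure is an output that stays nonnegative after lifting, as in least-squares residual regularizers, which forces $\rfin=0$. Describing the path in that case, for smooth activations, and at growing depth remains open.

\clearpage
\appendix
\begin{center}\Large\bfseries The Epigraph Homotopy Collapses at Large Width:\\ Supplementary Materials\end{center}

\section{Proof of Proposition~\ref{prop:window}}

The substitution $s_\ell=z_\ell-\sigma(\phi_\ell)$ maps the feasible set of~\eqref{eq:G} bijectively onto $\{s\ge0\}$. With $y=(x,\beta)$,
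\begin{equation}\label{eq:gap}
G_{\brho}(x)-R(x)=\inf_{s\ge0}\Bigl\{V^\top F(y,s)+\sum_\ell\rho_\ell\|s_\ell\|_1\Bigr\}.
\end{equation}
The map $F$ is Lipschitz and positively homogeneous in $(y,s)$. In particular, $F(y,s)-F(0,s)$ is bounded in $s$. Hence
\begin{equation}\label{eq:ray}
G_{\brho}(x)=-\infty\iff V^\top F(0,s)+\sum_\ell\rho_\ell\|s_\ell\|_1<0\ \text{ for some }s\ge0,
\end{equation}
which gives Property~1. By~\eqref{eq:gap}, $G_\rho\equiv R$ if and only if $-V^\top F((x,\beta),s)\le\rho\|s\|_1$ for all $x$ and all $s\ge0$. By homogeneity this is equivalent to $\rho\ge H(\RR^d\times(0,\infty))$, which is Property~2. For Property~3, a unit slack on neuron $i$ of layer $L$ gives $-V^\top F(0,s)=-V_i$, and an exact lifting is finite. \qed

\section{Preliminaries}

We call an event \emph{overwhelming} if it fails with probability at most $C\exp(-n^{3/5})$. The letter $g$, with or without indices, denotes independent standard Gaussian variables or vectors. We set $\sigma'(0)=\alpha_+$, write $\odot$ for the coordinatewise product, and write $w_I$ for the restriction of a vector $w$ to the index set $I$. Note that $|\sigma'|\le\sqrt2$ and $\alpha_+-\alpha_-\le2$. Unless stated otherwise, $d\le\sqrt n$.

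We use the following standard facts~\cite{adler,blm,vershynin}.
\begin{itemize}
\item[(F1)] \emph{Gaussian concentration.} If $S$ is the supremum of a bounded centered Gaussian process with variances at most $v$, then $\EE e^{q(S-\EE S)}\le e^{q^2v/2}$ for all $q\in\RR$. A standard Gaussian $i\times j$ matrix has norm at most $\sqrt i+\sqrt j+t$ with probability at least $1-e^{-t^2/2}$.

\item[(F2)] \emph{Bernstein.} An average of $n$ i.i.d.\ variables with subexponential norm at most $C$ deviates from its mean by more than $t\in(0,1]$ with probability at most $2e^{-cnt^2}$.

\item[(F3)] \emph{Slepian.} If $X,Z$ are centered Gaussian vectors with unit variances and $\EE X_iX_j\le\EE Z_iZ_j$ for all $i,j$, then $\max_iX_i$ stochastically dominates $\max_iZ_i$.

\item[(F4)] \emph{Sudakov--Fernique}, in the form of~\cite{vitale}. If $X,Z$ are centered Gaussian vectors with $\EE(X_i-X_j)^2\le\EE(Z_i-Z_j)^2$ for all $i,j$, then $\EE\max_i(X_i+m_i)\le\EE\max_i(Z_i+m_i)$ for all constants $m_i$.

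\item[(F5)] \emph{Gaussian maxima.} Define $a_n$ by $\PP(g>a_n)=1/n$. Then $a_n^2=2\log n-\log\log n+O(1)$ and $\EE(g-a_n)_+\le1/(na_n)$. Moreover, $\EE\,|\max_{i\le n}g_i-a_n|=O(1/a_n)$.
\end{itemize}
Suppose that in (F4) we also have $\EE X_i^2\le\EE Z_i^2$ for all $i$. Adjoin a coordinate that is zero in both vectors, and give it the constant $u$. This proves the first inequality below, and integrating it against $q^2e^{qu}\,du$ proves the second:
\begin{equation}\label{eq:convex}
\EE(\max X-u)_+\le\EE(\max Z-u)_+\quad(u\in\RR),\qquad \EE e^{q\max X}\le\EE e^{q\max Z}\quad(q>0).
\end{equation}
The processes $X$ to which we apply~\eqref{eq:convex} have continuous paths, so it extends to their suprema by monotone convergence.

By (F1), the event $\Omega_0=\{\max_\ell\|\Gamma_\ell\|\le3\}$ is overwhelming. On $\Omega_0$, the maps $z_\ell$, $\xi_\ell$ and $\Gamma_\ell\xi_\ell$ are $C$-Lipschitz in $(y,s)$. We intersect every good event below with $\Omega_0$.

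\begin{lemma}[One layer, two points]\label{lem:pair}
Let $\delta=n^{-1/8}$. Let $\Gamma$ have $n$ rows and independent $\mathcal N(0,1/n)$ entries, and let $\xi\ne0$ and $\xi'$ be fixed. Each of the following holds with probability at least $1-2e^{-cn^{3/4}}$:
\begin{align*}
\bigl|\|\sigma(\Gamma\xi)\|^2-\|\xi\|^2\bigr|&\le\delta\|\xi\|^2,\\
\|\sigma(\Gamma\xi)-\sigma(\Gamma\xi')\|^2&\ge(1-r-\delta)\|\xi-\xi'\|^2,\qquad\text{where } r=\|\xi-\xi'\|/\|\xi\|.
\end{align*}
\end{lemma}

\begin{proof}
By (F2) it suffices to estimate the means. The first is $\|\xi\|^2$, because $\EE\sigma(g)^2=1$. For the second we may assume $r<1$. The angle $\vartheta$ between $\xi$ and $\xi'$ is then acute, and $2\vartheta/\pi\le\sin\vartheta\le r$. Write $\sigma$ as a combination of $t$ and $|t|$. The arc-cosine formula~\cite{cho},
\[
\EE|g^\top\xi||g^\top\xi'|=\tfrac2\pi\|\xi\|\|\xi'\|\bigl(\sin\vartheta+(\tfrac\pi2-\vartheta)\cos\vartheta\bigr),
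\]
gives
\[
\EE\|\sigma(\Gamma\xi)-\sigma(\Gamma\xi')\|^2=\|\xi-\xi'\|^2-\frac{(\alpha_+-\alpha_-)^2}{\pi}\|\xi\|\|\xi'\|(\sin\vartheta-\vartheta\cos\vartheta).
\]
Now $\sin\vartheta-\vartheta\cos\vartheta\le\vartheta(1-\cos\vartheta)$ and $2\|\xi\|\|\xi'\|(1-\cos\vartheta)\le\|\xi-\xi'\|^2$. The mean is therefore at least $(1-2\vartheta/\pi)\|\xi-\xi'\|^2$.
\end{proof}

Since $\xi_\ell(y,s)$ is independent of $\Gamma_\ell$, Lemma~\ref{lem:pair} can be applied layer by layer. For any deterministic set of at most $\exp(n^{2/3})$ points $(y,s)$, it holds at all layers and for all pairs on an overwhelming event.

\begin{lemma}[Few subspaces]\label{lem:count}
Put $\xi_{L+1}=z_L$. Let $d+1\le k\le N$ and $\ell\le L+1$. There is a family $\mathcal E_{\ell,k}$ of at most $(eN/k)^{Ck}$ subspaces of dimension at most $4k$, determined by $\Gamma_1,\dots,\Gamma_{\ell-1}$, such that any two vectors $\xi_\ell(y,s)$ and $\xi_\ell(y',s')$ with $k$-sparse $s,s'$ lie in a common member.
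\end{lemma}

\begin{proof}
Fix one of the $\binom Nk\le(eN/k)^k$ supports. Then $(y,s)$ ranges over a space of dimension at most $2k$. On any region where $\xi_j$ is linear, the coordinates of $\Gamma_j\xi_j$ are $n$ linear forms. They cut the region into at most $\sum_{i\le2k}\binom ni\le(eN/k)^{2k}$ closed regions, on each of which $\xi_{j+1}$ is linear. By induction, the range of $\xi_\ell$ is covered by $(eN/k)^{Ck}$ subspaces of dimension at most $2k$. Take all sums of two such subspaces.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Steps~1--3 establish three overwhelming events. Step~4 proves Property~1, Step~5 proves Property~2, and Step~6 proves Property~3.

\paragraph{1. Reduction to sparse slacks.}
Let $\gamma\in(0,1/5]$ be a constant, to be fixed in the next proof, and set
\[
K=\lfloor n^{1-\gamma}\rfloor,\qquad\varepsilon=n^{-\gamma/3}.
\]
Let $\Delta_K$ be the set of $K$-sparse elements of $\Delta$. Define $H_K(Y)$ like $H(Y)$, with $\Delta_K$ in place of $\Delta$.

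\begin{lemma}\label{lem:sparse}
If $\gamma$ is small enough, then on an overwhelming event, for $Y=\{0\}$ and for $Y=\RR^{d+1}$,
\[
H(Y)\le\max\bigl\{H_K(Y),\sqrt{\log n}\bigr\}+\frac{1}{\gamma\sqrt{\log n}} .
\]
\end{lemma}

\begin{proof}
The families $\mathcal E_{L+1,k}$ are independent of $V$. By (F1) and a union bound, the projection of $V$ on every member of $\mathcal E_{L+1,k}$ has norm at most $C\sqrt{k\log(eN/k)}$, except with probability $e^{-k}$. Sum over $n^{3/5}\le k\le N$. On an overwhelming event, for all such $k$, all $y$ and all $k$-sparse $s,s'$,
\begin{equation}\label{eq:crude}
|V^\top(F(y,s)-F(y,s'))|\le C_0\sqrt{k\log(eN/k)}\,\|s-s'\| .
\end{equation}
The constant $C_0$ does not depend on $\gamma$. Fix $\gamma\le1/5$ with $3C_0\sqrt{3\gamma}\le1$.

Let $s\in\Delta\setminus\{0\}$. Let $s^{[i]}$ keep the $\min(2^i,N)$ largest entries of $s$, and put $m_i=\|s^{[i]}-s^{[i-1]}\|_1$. The vector $s^{[i+1]}-s^{[i]}$ has at most $2^i$ nonzero entries, each at most $m_i/2^{i-1}$. Its norm is thus at most $2^{1-i/2}m_i$. If $n^{1-2\gamma}\le2^i<N$, then $\log(eN/2^i)\le3\gamma\log n$, and~\eqref{eq:crude} with $k=\min(2^{i+1},N)$ gives
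\begin{equation}\label{eq:block}
|V^\top(F(y,s^{[i+1]})-F(y,s^{[i]}))|\le3C_0\sqrt{3\gamma\log n}\;m_i\le\sqrt{\log n}\;m_i .
\end{equation}
At least $\gamma\log n$ indices $j$ satisfy $n^{1-2\gamma}\le2^j\le K$, so one of them has $m_j\le1/(\gamma\log n)$. For $y\in Y$, homogeneity gives $-V^\top F(y,s^{[j]})\le H_K(Y)\|s^{[j]}\|_1$. Adding~\eqref{eq:block} over $i\ge j$ yields
\[
-V^\top F(y,s)\le H_K(Y)\|s^{[j]}\|_1+\sqrt{\log n}\,\|s-s^{[j]}\|_1+\sqrt{\log n}\;m_j .
\]
The two $\ell_1$ norms sum to at most one, which proves the claim.
\end{proof}

\paragraph{2. Sparse slacks are not amplified.}

\begin{lemma}\label{lem:iso}
On an overwhelming event, the following holds for all $y$, all $K$-sparse $s,s'$, all $\ell$ and all $I\subset\{1,\dots,n\}$. With $f_\ell=z_\ell(y,s)-z_\ell(y,s')$,
\[
\|f_\ell\|\le(1+C\varepsilon)\|s-s'\|,\qquad
\|(W_\ell f_{\ell-1})_I\|\le C\bigl((|I|/n)^{1/3}+\varepsilon\bigr)\|s-s'\| .
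\]
\end{lemma}

\begin{proof}
Fix $\ell$, condition on the earlier layers, and write $\Gamma=\Gamma_\ell$. For each $E\in\mathcal E_{\ell,K}$ choose an $n^{-3}$-net $\mathcal N_E$ of its unit sphere, of size at most $(3n^3)^{4K}$. There are at most $n^{CK}$ net points in total, and $K\log n=o(n\varepsilon^2)$. The following statements hold on an overwhelming event, simultaneously for all $E$.
\begin{itemize}
\item[(a)] $\|(\Gamma u)_I\|\le C((|I|/n)^{1/3}+\varepsilon)\|u\|$ for all $u\in E$ and all $I$.

For $|I|=i$, apply (F1) to the rows $I$ of $\sqrt n\,\Gamma$ restricted to $E$, with $t^2=2i\log(en/i)+n\varepsilon^2$. Then take a union bound over $I$ and $E$.

\item[(b)] $\|\sigma'(\Gamma\zeta)\odot\Gamma u\|^2\le1+\varepsilon$ for all $\zeta,u\in\mathcal N_E$.

The mean equals one, because the rows of $\Gamma$ are symmetric and $\sigma'(t)^2+\sigma'(-t)^2=2$ for $t\ne0$. Apply (F2).

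\item[(c)] For each $\zeta\in\mathcal N_E$, at most $CK$ coordinates of $\Gamma\zeta$ have modulus at most $3n^{-3}$.

Each coordinate has this property with probability at most $n^{-2}$. Hence $m$ or more coordinates have it with probability at most $\binom nm n^{-2m}\le n^{-m}$.
\end{itemize}
Let $\zeta\in E$ be any unit vector and $\zeta_0$ a nearest net point. Since $\|\Gamma(\zeta-\zeta_0)\|\le3n^{-3}$, (c) shows that $\sigma'(\Gamma\zeta)$ and $\sigma'(\Gamma\zeta_0)$ differ in at most $CK$ coordinates. By (a), these coordinates of $\Gamma u$ have norm at most $C\varepsilon\|u\|$. Using (b) at $\zeta_0$ and at the net point nearest to $u/\|u\|$, we obtain
\[
\|\sigma'(\Gamma\zeta)\odot\Gamma u\|\le(1+C\varepsilon)\|u\|\qquad\text{for all }\zeta\in E\setminus\{0\},\ u\in E .
\]
The continuous piecewise linear map $\zeta\mapsto\sigma(\Gamma\zeta)$ is therefore $(1+C\varepsilon)$-Lipschitz on $E$.

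The vectors $\xi=\xi_\ell(y,s)$ and $\xi'=\xi_\ell(y,s')$ lie in a common $E$, and $\xi-\xi'=(f_{\ell-1},0)$. Put $v=\sigma(\Gamma\xi)-\sigma(\Gamma\xi')$, so that $f_\ell=v+s_\ell-s'_\ell$ and $\|v\|\le(1+C\varepsilon)\|f_{\ell-1}\|$. The vector $s_\ell-s'_\ell$ is $2K$-sparse and $|v_i|\le\sqrt2\,|(\Gamma(\xi-\xi'))_i|$, so (a) gives
\[
|\langle v,s_\ell-s'_\ell\rangle|\le C\varepsilon\|f_{\ell-1}\|\,\|s_\ell-s'_\ell\| .
\]
Thus $\|f_\ell\|^2\le(1+C\varepsilon)(\|f_{\ell-1}\|^2+\|s_\ell-s'_\ell\|^2)$, and the first claim follows by induction from $f_0=0$. The second is (a) with $u=\xi-\xi'$.
\end{proof}

\paragraph{3. Entropy of the inputs.}
Define the pseudometric
\[
\dist(y,y')=\sup_{s\in\Delta_K}\|F(y,s)-F(y',s)\| .
\]

\begin{lemma}\label{lem:cover}
On an overwhelming event, for every $\eta\in(0,1/2]$, the space $\RR^{d+1}$ can be partitioned into at most $\eta^{-Cd}$ cells of $\dist$-diameter at most $\eta$.
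\end{lemma}

\begin{proof}
It suffices to find covers, and to treat dyadic $\eta$. Let $h_\ell(y)=\Gamma_\ell\xi_\ell(y,0)$ and $h=(h_1,\dots,h_L)\in\RR^N$. Let $\psi(a,w)=\sigma(a+w)-\sigma(a)$. For $s\in\Delta_K$, the differences $f_\ell=z_\ell(y,s)-z_\ell(y,0)$ satisfy
\[
f_\ell=\psi(h_\ell(y),w_\ell)+s_\ell,\qquad w_\ell=W_\ell f_{\ell-1}.
\]
Compare this with the same recursion at $y'$. Since $\psi$ is $\sqrt2$-Lipschitz in $w$,
\[
\|F(y,s)-F(y',s)\|\le C\sum_\ell\|\psi(h_\ell(y),w_\ell)-\psi(h_\ell(y'),w_\ell)\| .
\]
The scalar function $a\mapsto\psi(a,w)$ is $2$-Lipschitz, has oscillation at most $2|w|$, and is constant on each of the half-lines $a\ge|w|$ and $a\le-|w|$. Let $[\,\cdot\,]_T$ denote coordinatewise clipping to $[-T,T]$. Separating the coordinates with $|w_{\ell,i}|>T$ from the others, we get
\begin{equation}\label{eq:clip}
\dist(y,y')\le C\bigl\|[h(y)]_T-[h(y')]_T\bigr\|+C\,e(T),\qquad
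e(T)=\sup_{y,s,\ell}\bigl\|(w_\ell)_{\{i:|w_{\ell,i}|>T\}}\bigr\| .
\end{equation}
We have $\|w_\ell\|\le C$, so $e(T)=0$ when $T$ is a large enough constant. When $T=B/\sqrt n$, at most $Cn/B^2$ coordinates exceed $T$, and Lemma~\ref{lem:iso} gives $e(T)\le C(B^{-2/3}+\varepsilon)$.

\emph{Fine scales, $\eta\le n^{-\gamma/10}$.} Take a constant $T$ with $e(T)=0$. Count regions as in Lemma~\ref{lem:count}, now in dimension $d+1$, and cut each by $2N$ further hyperplanes. This shows that $y\mapsto[h(y)]_T$ is affine on each of at most $n^{Cd}$ pieces. The image of a piece has dimension at most $d+1$ and lies in a ball of radius $T\sqrt N$. Hence the whole image is covered by $n^{Cd}(Cn/\eta)^{d+1}\le\eta^{-C'd}$ sets of diameter $c\eta$. Conclude by~\eqref{eq:clip}.

\emph{Coarse scales, $\eta>n^{-\gamma/10}$.} Take $T=B/\sqrt n$ and $B=C_1\eta^{-3/2}$, with $C_1$ so large that the last term of~\eqref{eq:clip} is at most $\eta/2$. Let $\theta=c_1\eta^5$, with $c_1$ small. Fix a deterministic $\theta^2$-net $\mathcal N$ of the unit sphere of $\RR^{d+1}$, of size at most $\eta^{-Cd}$.

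By Lemma~\ref{lem:pair}, on an overwhelming event $\|\xi_\ell(\zeta,0)\|\ge1/2$ for all $\zeta\in\mathcal N$ and all $\ell$. Given the earlier layers and this bound, the coordinates of $h_\ell(\zeta)$ are independent, and each has modulus at most $2\theta/\sqrt n$ with probability at most $4\theta$. By the Chernoff bound, more than $8\theta n$ of them do so with probability at most $e^{-\theta n}$. Since $\theta n\ge cn^{9/10}$, on an overwhelming event this happens for no $\ell$, no $\zeta$ and no dyadic $\eta$.

Let $u$ be a unit vector with $\|u-\zeta\|\le\theta^2$. Then $\|h(u)-h(\zeta)\|\le C\theta^2$, so at most $C\theta^2n$ coordinates move by more than $\theta/\sqrt n$. Outside a set of $C\theta n$ coordinates, $h_i(u)$ therefore has the sign of $h_i(\zeta)$ and modulus at least $\theta/\sqrt n$. For $r\ge B/\theta$, homogeneity gives
\[
\bigl\|[h(ru)]_T-T\operatorname{sign}h(\zeta)\bigr\|\le2T\sqrt{C\theta n}\le CC_1\sqrt{c_1}\,\eta .
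\]
If $c_1$ is small, \eqref{eq:clip} shows that the points $ru$ attached to one $\zeta$ form a set of $\dist$-diameter at most $\eta$. These sets cover $\{\|y\|\ge B/\theta\}$. The remaining ball is covered by $(CB/(\theta\eta))^{d+1}\le\eta^{-Cd}$ Euclidean balls of radius $c\eta$. Each has $\dist$-diameter at most $\eta$, because $h$ is $C$-Lipschitz.
\end{proof}

The events of Lemmas~\ref{lem:iso} and~\ref{lem:cover} depend only on the hidden layers. In Steps~4 and~5 we condition on hidden layers in these events, and write $\PP_V,\EE_V$ for the remaining randomness. Then $X_{y,s}=-V^\top F(y,s)$ is a centered Gaussian process.

\paragraph{4. The boundedness threshold.}
By Lemma~\ref{lem:iso} and $F(0,0)=0$, the increments and variances of $(X_{0,s})_{s\in\Delta_K}$ are dominated by those of $(1+C\varepsilon)g^\top s$. Also $\sup_{s\in\Delta}g^\top s=\max(0,g_1,\dots,g_N)$. By~\eqref{eq:convex} and (F5),
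\[
\EE_V\bigl(H_K(\{0\})-(1+C\varepsilon)a_n\bigr)_+\le(1+C\varepsilon)N\,\EE(g-a_n)_+\le 2L/a_n .
\]
Markov's inequality and Lemma~\ref{lem:sparse} give $\rfin\le a_n+O_{\PP}(1/a_n)$. In the other direction, $\rfin\ge\max_i(-V_i)=a_n+O_{\PP}(1/a_n)$. Hence
\begin{equation}\label{eq:fin}
\rfin^2=a_n^2+O_{\PP}(1),
\end{equation}
which is Property~1.

\paragraph{5. Upper bound on the exactness threshold.}
From now on let
\[
\eta=\min\{1/2,\ d/\log n\}.
\]
Then $\eta\ge1/\log n\ge\varepsilon$, $\ \eta\log n\le C\omega$, and $\omega/2\le d\log(1/\eta)\le\omega$.

Let $Y$ be a cell of the partition of Lemma~\ref{lem:cover} at scale $\eta$. For $j\ge1$, let $P_j(y)$ be the cell containing $y$ at scale $2^{-j}\eta$. With one independent Gaussian for each scale and cell, define
\[
B_y=\sum_{j\ge1}2^{1-j}\eta\;g_{j,P_j(y)},\qquad y\in Y .
\]
If $2^{-j}\eta<\dist(y,y')\le2^{1-j}\eta$, then $P_j(y)\ne P_j(y')$. It follows that $\EE(B_y-B_{y'})^2\ge\dist(y,y')^2$ on $Y$. Moreover, $\EE B_y^2\le2\eta^2$ and
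\[
\EE\sup_{y\in Y}B_y\le\sum_{j\ge1}2^{1-j}\eta\sqrt{Cd\log(2^j/\eta)}\le C\eta\sqrt\omega .
\]
By Lemma~\ref{lem:iso} and the inequality $(a+b)^2\le(1+\eta)a^2+(2/\eta)b^2$, all $y,y'\in Y$ and $s,s'\in\Delta_K$ satisfy
\[
\|F(y,s)-F(y',s')\|^2\le(1+C\eta)\|s-s'\|^2+(2/\eta)\dist(y,y')^2 .
\]
We also have $\|F(y,s)\|^2\le(1+C\eta)\|s\|^2$. Thus~\eqref{eq:convex} applies with
\[
Z_{y,s}=\sqrt{1+C\eta}\;g^\top s+\sqrt{2/\eta}\;B_y .
\]
The two terms are independent. Using (F1) for the second, we obtain for $q>0$
\[
\EE_Ve^{qH_K(Y)}\le(N+1)e^{(1+C\eta)q^2/2}\cdot e^{Cq\sqrt{\eta\omega}+2\eta q^2}\le n\,e^{C'\omega}e^{(1+C'\eta)q^2/2}.
\]
Sum over the at most $e^{C\omega}$ cells $Y$ and optimize in $q$. This gives
\begin{equation}\label{eq:tail}
\PP_V\bigl(H_K(\RR^{d+1})>u\bigr)\le n\,e^{C\omega}\exp\Bigl(-\frac{u^2}{2(1+C\eta)}\Bigr),\qquad u>0 .
\end{equation}
The right side equals $e^{-t}$ for
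\[
u^2=2(1+C\eta)(\log n+C\omega+t)\le2\log n+C'(\omega+t).
\]
By Lemma~\ref{lem:sparse}, $\rex\le H(\RR^{d+1})\le u+C/\sqrt{\log n}$, except with probability $e^{-t}+e^{-\sqrt n}$. Squaring proves Property~2.

\paragraph{6. Length of the homotopy.}
The upper bound in Property~3 follows from Property~1, Property~2 with $t=\omega$, and $\omega\ge\log\log n$. For the lower bound, we exhibit many inputs at which the sensitivities to slack in layer $L-1$ are sufficiently decorrelated.

\emph{The inputs.} Let $M=\lceil\eta^{-d/2}\rceil$, so that $\log M\asymp\omega\to\infty$ and $\log M\le C\sqrt n$. Let $r_0$ be a small constant. By volume comparison, the ball of radius $r_0$ in $\RR^d$ contains points $x^1,\dots,x^M$ at mutual distance at least $r_0\sqrt\eta$. Extend $x^m$ to $y^m\in\RR^{d+1}$ by the positive last coordinate for which $\sum_\ell\|\Lambda_\ell y^m\|^2=1$. For small $r_0$ this coordinate is at least $(2L)^{-1/2}$, and $\|y^m-y^{m'}\|\le Cr_0$.

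Write $\xi^m_\ell=\xi_\ell(y^m,0)$. On $\Omega_0$ we have $\|\xi^m_\ell-\xi^{m'}_\ell\|\le Cr_0\le\|\xi^m_\ell\|/2$. Lemma~\ref{lem:pair} and a Gaussian tail bound show that, on an overwhelming event,
\[
\|\xi^m_L\|=1+O(\delta),\qquad\|\xi^m_L-\xi^{m'}_L\|\ge2^{-L}r_0\sqrt\eta\quad(m\ne m'),\qquad\|z_{L-1}(y^m,0)\|_\infty\le\delta .
\]
Since $\delta=o(\sqrt\eta)$, the angle $\vartheta_{mm'}$ between $\xi^m_L$ and $\xi^{m'}_L$ lies in $[c\sqrt\eta,\pi/2]$ for $m\ne m'$. These properties involve only $\Gamma_1,\dots,\Gamma_{L-1}$, on which we now condition.

\emph{The sensitivities.} For $j\le n$ let
\[
J_{m,j}=\sigma'(\Gamma_L\xi^m_L)\odot W_Le_j .
\]
Almost surely no coordinate of $\Gamma_L\xi_L^m$ vanishes. A small slack $t$ on neuron $j$ of layer $L-1$ then gives $F(y^m,s)=tJ_{m,j}$. By homogeneity,
\begin{equation}\label{eq:J}
\rex\ge\max_{m,j}\,(-V^\top J_{m,j}).
\end{equation}
The inner product $\langle J_{m,j},J_{m',j'}\rangle$ is an average of $n$ independent copies of $S\,g_jg_{j'}$, where $S=\sigma'(g^\top\xi^m_L)\,\sigma'(g^\top\xi^{m'}_L)$. The two signs differ with probability $\vartheta_{mm'}/\pi$, so
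\[
\EE S=1-\frac{(\alpha_+-\alpha_-)^2}{2\pi}\,\vartheta_{mm'} .
\]
Let $\Pi$ be the orthogonal projection on the span of $\xi^m_L$ and $\xi^{m'}_L$. The bounds on the angles and coordinates give $\|\Pi e_j\|^2\le C\delta^2/\eta\le\delta$. Since $S$ depends only on $\Pi g$,
\[
\EE[Sg_jg_{j'}]=\EE S\cdot\langle(I-\Pi)e_j,e_{j'}\rangle+\EE\bigl[S\,(g^\top\Pi e_j)(g^\top\Pi e_{j'})\bigr]=\mathbf 1_{j=j'}\,\EE S+O(\delta).
\]
By (F2), all these inner products are within $\delta$ of their means on an overwhelming event. Condition on it. The standard Gaussians $X_{m,j}=-V^\top J_{m,j}/\|J_{m,j}\|$ then have correlation at most $\delta_1=C\delta$ when $j\ne j'$, and at most $1-c_2\sqrt\eta$ when $j=j'$ and $m\ne m'$. Also $\|J_{m,j}\|=1+O(\delta)$.

\emph{The comparison.} Let $v=c_3\min\{1,\log M/a_n^2\}$ with $c_3\le1/4$. If $\eta<1/2$, then $\log M/a_n^2\le C\eta\log(1/\eta)\le C\sqrt\eta$. Hence $v\le c_2\sqrt\eta$ in all cases, provided $c_3$ is small. By (F3), $\max X_{m,j}$ stochastically dominates the maximum of
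\[
Z_{m,j}=\sqrt{\delta_1}\,g_0+\sqrt{1-\delta_1-v}\;g_j+\sqrt v\,g_{m,j}.
\]
Choose first the $j$ that maximizes $g_j$, and then the $m$ that maximizes $g_{m,j}$. The second maximum exceeds $\sqrt{\log M}$ with probability tending to one. By (F5) and $va_n\le\frac12\sqrt{v\log M}$,
\[
\max Z_{m,j}\ge a_n+T-O_{\PP}(1/a_n),\qquad
T=\tfrac12\sqrt{v\log M}=\tfrac{\sqrt{c_3}}{2}\min\Bigl\{\sqrt{\log M},\frac{\log M}{a_n}\Bigr\}.
\]
Since $Ta_n\to\infty$, \eqref{eq:J} gives $\rex\ge a_n+T/2$ with probability tending to one. Therefore
\[
\rex^2-a_n^2\ge a_nT+T^2/4\ge c\log M\ge c'\omega .
\]
Together with~\eqref{eq:fin} and $\omega\to\infty$, this proves the lower bound in Property~3. Its last assertion holds because $\omega=o(\log n)$ if and only if $d=o(\log n)$. \qed

\section{Proof of Theorem~\ref{thm:layers}}

\paragraph{1. Every layer needs the full penalty.}
The map $F(0,\cdot)$ involves only the matrices $W_j$, so we may take $d=1$. Fix a layer $\ell$. We construct a descent ray supported in that layer. One neuron carries most of its $\ell_2$ norm and nearly fixes the later activation patterns. Many other neurons carry most of its $\ell_1$ norm and produce the descent.

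Let $\nu=1/\log n$ and $m=\lceil\nu^{-4}\rceil$. Choose $m$ disjoint blocks of size $p=\lfloor(n-1)/m\rfloor$ in $\{2,\dots,n\}$. For each set $A$ consisting of one index from every block, let $s^A$ vanish outside layer $\ell$, with
\[
s^A_\ell=\nu e_1+\frac1m\sum_{j\in A}e_j .
\]
There are $p^m\le\exp(n^{2/3})$ such vectors. They satisfy
\[
\|s^A\|_1=1+\nu,\qquad\nu\le\|s^A\|\le\sqrt2\,\nu,\qquad\|s^A-s^{A'}\|\le\sqrt2\,\nu^2 .
\]
We have $z_\ell(0,s^A)=s^A_\ell$. On an overwhelming event, Lemma~\ref{lem:pair} keeps the norms in all later layers within $[\nu/2,2\nu]$, and $\Omega_0$ keeps the mutual distances below $C\nu^2$. The ratio $r$ in Lemma~\ref{lem:pair} is thus at most $C\nu$ at each later layer, and
\[
\|F(0,s^A)-F(0,s^{A'})\|\ge(1-C\nu)\|s^A-s^{A'}\|,\qquad\|F(0,s^A)\|\le2\nu .
\]
Let $S=\max_A(-V^\top F(0,s^A))$. By (F4) and (F5),
\[
\EE_VS\ge(1-C\nu)\,\EE\max_Ag^\top s^A=(1-C\nu)\,\EE\max_{i\le p}g_i\ge\tau-\frac{C\log\log n}{\tau}.
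\]
By (F1), $S$ falls below its mean by more than $\log\log n/\tau$ with probability at most
\[
\exp\Bigl(-\frac{(\log\log n)^2}{8\nu^2\tau^2}\Bigr)\le n^{-2}.
\]
Outside this event, since $\nu\tau=2/\tau$, some $A$ satisfies
\[
-V^\top F(0,s^A)>\Bigl(\tau-\frac{C'\log\log n}{\tau}\Bigr)\|s^A\|_1 .
\]
If $\rho_\ell^2\le\tau^2-2C'\log\log n$, then $\rho_\ell$ is at most the factor in parentheses. In that case~\eqref{eq:ray} gives $G_{\brho}\equiv-\infty$, whatever the other penalties are. A union bound over $\ell$ proves Property~1.

\paragraph{2. Exactness at a fixed input.}
The values $G_\rho(x)$ and $R(x)$ depend on $x$ only through the vectors $U_\ell x$. These have the same joint law as for a network with $d=1$ at the input $\|x\|$. So $\PP(G_{\kappa\tau}(x)\ne R(x))$ is at most the probability that $\rex>\kappa\tau$ when $d=1$. In that case $\eta=1/\log n$ and $\omega\le2\log\log n$. Lemma~\ref{lem:sparse} and~\eqref{eq:tail}, with $u=\kappa\tau-C/\tau$, bound this probability by $n^{1-\kappa^2+o(1)}$.

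Conversely, $G_{\kappa\tau}\equiv-\infty$ whenever $\max_i(-V_i)>\kappa\tau$, and this event has probability $n^{1-\kappa^2+o(1)}$. \qed

\section{Proofs of the Corollaries}

\paragraph{Corollary~\ref{cor:schedule}.}
If $d=o(\log n)$, then $\rex<(1+\theta)\rfin$ with probability tending to one, which gives Property~1.

For Property~2, Theorem~\ref{thm:main} gives $\rex\le Cn^{1/4}$, while $\bar\rho\ge c\sqrt n$. So every $\rho\ge\theta\bar\rho$ satisfies $\rho>\rex$. By~\eqref{eq:gap} at the penalty $\rex$, the lifted objective $\Phi$ at a feasible point with slack $s$ satisfies
\[
\Phi\ge D(x)+\lambda R(x)+\lambda(\rho-\rex)\|s\|_1,
\]
with equality when $s=0$. Hence the forward pass $v^*$ of a strict local minimizer of~\eqref{eq:P} is a strict local minimizer of $\Phi$. It is then also a strict local minimizer of any majorant of $\Phi$ that touches at $v^*$. The DCA majorant is convex on a convex feasible set, so $v^*$ is its unique global minimizer. \qed

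\paragraph{Corollary~\ref{cor:trained}.}
Fix $\theta\in(0,1)$, and let $E$ be the event that $\rfin<(1-\theta)\tau$ or $\rex>(1+\theta)\tau$. Apply Property~1 of Theorem~\ref{thm:layers}, and Property~2 of Theorem~\ref{thm:main} with $t$ a small multiple of $\log n$. This gives $\PP(E)\le n^{-c_\theta}$ for some $c_\theta>0$. By the data processing inequality,
\[
\QQ(E)\le\frac{\KL(\QQ\|\PP)+\log2}{\log(1/\PP(E))}\longrightarrow0 .
\]
In the training setting we have $\KL(\QQ\|\pi)\le\KL(\PP\|\pi)$. This is trivial for $\QQ=\pi$, and follows from data processing for the Markov chain. Expanding both sides gives $\KL(\QQ\|\PP)+\EE_{\QQ}\mathcal L\le\EE_{\PP}\mathcal L$. Since $\mathcal L\ge0$, we conclude that $\KL(\QQ\|\PP)=o(\log n)$. \qed

\end{document}
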